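\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

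\begin{document}

\title{Affinity Tuning and the Limits of Label Recovery\\ in Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error exponent and exact recovery threshold of convex clustering when the data are Gaussian and the affinity graph is a two-community stochastic block model. The exponent is the maximum of an explicit concave function of two variables over a ray. Tuning one more hyperparameter, a common weight on the non-edges, enlarges the ray to a cone. When the features are strong enough, this attains the information-theoretic threshold. When they are not, no convex fusion penalty that treats each pair according to its adjacency alone can improve the threshold, even if it is chosen with knowledge of the labels. Affinities computed from the whole graph close the remaining gap. We also show that, at fixed separation, exact recovery on any graph independent of the noise requires the within-cluster weight to exceed the between-cluster weight by a factor of order $\sqrt{\log n}$, and we find the sharp constant.
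\end{abstract}

\section{Introduction}\label{sec:intro}

Given a data matrix $\bX\in\R^{n\times p}$ and symmetric affinities $\Phi_{ij}\geq0$, convex clustering \cite{hocking,chilange} computes
\begin{equation}
    \hat\bU=\argmin_{\bZ\in\R^{n\times p}}\ \gamma\sum_{i<j}\sqrt{\Phi_{ij}}\,\|\bZ_i-\bZ_j\|_2+\frac12\|\bZ-\bX\|_F^2, \label{eqn:cc}
\end{equation}
where a single subscript denotes a row. Samples $i$ and $j$ receive the same label when $\hat\bU_i=\hat\bU_j$. The user chooses both $\gamma$ and $\bPhi$, and the usual practice is to fix $\bPhi$ and search the solution path over $\gamma$.

Guarantees for \eqref{eqn:cc} are mostly of two kinds. The first bounds the mean squared error of $\hat\bU$, either for uniform affinities \cite{tanwitten} or, when $p=1$, for the fused lasso on a graph \cite{hutter,padilla}. The second gives sufficient conditions for recovering the labels. These are known for uniform affinities \cite{panahi,jiang} and for affinities that are positive on every within-cluster pair \cite{sun}. There are also flow conditions for the network lasso \cite{jungtran} and for total variation minimization on partially labeled block models \cite{jung}. In the negative direction, uniform affinities cannot separate two nearby balls \cite{dunlap}.

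Rosen and Xu \cite{rosenxu} recently bounded the mean squared error for general connected affinity graphs by an ``oracle term'', which they control through commute times. Their main example has two equal clusters and a random graph, independent of the noise, with edge probability $p_w$ within clusters and $p_b$ between them. Subject to lower bounds on $p_b$, their Theorem 2 gives consistency when
\begin{equation}
    p_w=\omega\big(\sqrt{\log(n)/n}\big)\qquad\text{and}\qquad p_w=\omega\big(p_b\sqrt{\log n}\big). \label{eqn:rx}
\end{equation}
In their simulations a small oracle term goes with perfect label recovery, and they recommend tuning $\bPhi$ together with $\gamma$. Upper bounds alone cannot say whether \eqref{eqn:rx} is needed for label recovery, or how much is gained by tuning $\bPhi$. Their example does come with a benchmark for these questions. With Gaussian noise it is the contextual stochastic block model, for which the best exact recovery threshold over all estimators is known \cite{afw,braun,dreveton}.

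In this article, we answer both questions for this model with matching upper and lower bounds. For exact recovery, the first condition in \eqref{eqn:rx} can be lowered to $p_w\geq(2+\epsilon)\log(n)/n$. The factor $\sqrt{\log n}$ in the second cannot be improved, on this graph or on any other that is independent of the noise. We find the error exponent of the best point on the solution path, and the exponent obtained when a weight on the non-edges is also tuned. The latter is a limit for all pairwise penalties built from norms, and its exact recovery threshold is a limit for all convex ones. Finally, we construct affinities that pass this limit and reach the benchmark. The results allow the expected degree to diverge arbitrarily slowly. To our knowledge, no sharp threshold or error exponent was previously known for \eqref{eqn:cc} on a block model graph.

\section{Label Recovery Setup and a Basic Lower Bound}\label{sec:setup}

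We use the two-cluster setting of \cite{rosenxu}, with Gaussian noise so that sharp constants are meaningful. The dimension $p$ and a constant $c_0\in(0,1)$ are fixed, and all other model parameters may depend on $n$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\begin{assumption}\label{ass:data}
Let $n=2N$. Unknown labels $z_i\in\{\pm1\}$ split $V=\{1,\dots,n\}$ into clusters $V_+$ and $V_-$ of size $N$. The data are $\bX_i=\bc_{z_i}+\bE_i$, where the $\bE_i$ are independent $\mathcal N(0,\sigma^2\boldsymbol I_p)$ vectors. The separation $\mu=\|\bc_+-\bc_-\|_2/(2\sigma)$ is at least $c_0$.
\end{assumption}

\begin{definition}[Misclustering Count]\label{def:loss}
Let $\ell(\hat\bU)$ be the smallest size of a set $B\subset V$ such that, for all $i,j\notin B$, we have $\hat\bU_i=\hat\bU_j$ if and only if $z_i=z_j$. Exact recovery means $\ell(\hat\bU)=0$.
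\end{definition}

Exact recovery is the same as an adjusted Rand index of one. Our first result is a necessary condition that places no restriction on the shape of the graph.

\begin{theorem}\label{thm:every}
Let Assumption \ref{ass:data} hold and fix $\epsilon>0$. Let $\bPhi$ be any affinity matrix independent of $\bE$ such that, almost surely,
\[
    \varrho:=\frac{\sum_{i\neq j:\,z_i=z_j}\sqrt{\Phi_{ij}}}{\sum_{i\neq j:\,z_i\neq z_j}\sqrt{\Phi_{ij}}}\leq(1-\epsilon)\frac{\sqrt{2\log n}}{\mu}.
\]
Then with high probability no $\gamma\geq0$ gives exact recovery in \eqref{eqn:cc}.
\end{theorem}

For the graphs in \eqref{eqn:rx}, $\varrho$ is close to $p_w/p_b$. The factor $\sqrt{\log n}$ enters \cite{rosenxu} through a union bound, and Theorem \ref{thm:every} shows that exact recovery requires it, however the weight is arranged. Corollary \ref{cor:dense} below shows that block model graphs attain the constant.

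\section{Sharp Exponents via Affinity Tuning}\label{sec:exponents}

We now specialize to the random graphs of \cite{rosenxu}.

\begin{assumption}\label{ass:graph}
The symmetric matrix $\bA\in\{0,1\}^{n\times n}$ has zero diagonal and is independent of $\bE$. Its entries above the diagonal are independent, with mean $p_w$ if $z_i=z_j$ and $p_b$ otherwise, where $p_b\leq p_w\leq1/2$. The quantities $a=Np_w$ and $b=Np_b$ satisfy $a\to\infty$ and $b\geq c_0$.
\end{assumption}

All of our exponents come from one strictly concave function,
\begin{align*}
    \Psi(s,t)&=\mu s-\frac{s^2}{2}+H(t),\\
    H(t)&=-N\log(1-p_w+p_we^{-t})-N\log(1-p_b+p_be^{t}).
\end{align*}
Maximizing it over a ray, a cone and the plane gives
\begin{equation}
    I_1=\max_{0\leq bt=\mu s}\Psi(s,t)\ \leq\ I_2=\max_{0\leq bt\leq\mu s}\Psi(s,t)\ \leq\ I_3=\max_{s,t}\Psi(s,t). \label{eqn:exponents}
\end{equation}
The unconstrained maximizer is $(\mu,t_*)$, where $t_*=\frac12\log\frac{p_w(1-p_b)}{p_b(1-p_w)}$, and
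\[
    I_3=\frac{\mu^2}{2}+H_*,\qquad H_*=H(t_*)=-n\log\Big(\sqrt{p_wp_b}+\sqrt{(1-p_w)(1-p_b)}\Big).
\]
Up to a bounded term, $I_3$ is the Chernoff exponent for testing one label when all the others are revealed. For logarithmic degrees it is known to be the best exponent over all estimators that use both $\bA$ and $\bX$ \cite{afw,braun}.

If $(\mu,t_*)$ lies outside the cone, the maximum over the half-plane $bt\leq\mu s$ is on its boundary. It is then on the ray, along which $\Psi$ increases at the origin. Strict concavity therefore gives
\begin{equation}
    I_1<I_2=I_3\quad\text{if }\mu^2>bt_*,\qquad\qquad I_1=I_2<I_3\quad\text{if }\mu^2<bt_*, \label{eqn:dichotomy}
\end{equation}
and all three agree when $\mu^2=bt_*$. The first exponent describes the usual solution path.

\begin{theorem}\label{thm:path}
Let Assumptions \ref{ass:data} and \ref{ass:graph} hold, fix $\epsilon\in(0,1/2)$, and let $\hat\bU(\gamma)$ solve \eqref{eqn:cc} with $\bPhi=\bA$.
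\begin{enumerate}[label=(\alph*)]
    \item If $I_1\to\infty$, there is a deterministic $\gamma$ such that $\ell(\hat\bU(\gamma))\leq ne^{-(1-\epsilon)I_1}$ with high probability.
    \item If $J\geq I_1$ and $J\to\infty$, then with high probability $\ell(\hat\bU(\gamma))\geq\lfloor ne^{-(1+\epsilon)J}\rfloor$ for all $\gamma\geq0$.
\end{enumerate}
\end{theorem}

Taking $J=I_1$ shows that the bounds match, and exact recovery has the sharp threshold $I_1\sim\log n$. By \eqref{eqn:dichotomy}, $I_1$ equals the benchmark only when $\mu^2=bt_*$.

The simplest way to tune the affinities is to give each non-edge a weight $\tau\in[0,1]$,
\begin{equation}
    \sqrt{\Phi_{ij}}=A_{ij}+\tau(1-A_{ij}),\qquad i\neq j. \label{eqn:tau}
\end{equation}
We compare this family with a much larger one, the minimizers of
\begin{equation}
    \sum_{i<j}\phi_{A_{ij}}(\bZ_i-\bZ_j)+\frac12\|\bZ-\bX\|_F^2, \label{eqn:general}
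\end{equation}
where $\phi_0,\phi_1\colon\R^p\to\R$ are even convex functions. This includes every $\ell_q$ fusion penalty with $q\geq1$, elastic net penalties, and penalties adapted to the unknown direction $\bc_+-\bc_-$.

\begin{theorem}\label{thm:pair}
Let Assumptions \ref{ass:data} and \ref{ass:graph} hold and fix $\epsilon\in(0,1/2)$.
\begin{enumerate}[label=(\alph*)]
    \item If $I_2\to\infty$, there are deterministic $\gamma$ and $\tau$ such that the solution of \eqref{eqn:cc} with affinities \eqref{eqn:tau} has $\ell(\hat\bU)\leq ne^{-(1-\epsilon)I_2}$ with high probability.
    \item If $J\geq I_2$ and $J\to\infty$, then with high probability the minimizer of \eqref{eqn:general} has $\ell(\hat\bU)\geq\lfloor ne^{-(1+\epsilon)J}\rfloor$ for all seminorms $\phi_0,\phi_1$.
    \item If $I_2\leq(1-\epsilon)\log n$, then with high probability there are no even convex functions $\phi_0,\phi_1$ for which \eqref{eqn:general} gives exact recovery.
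\end{enumerate}
\end{theorem}

The lower bounds hold for all penalties simultaneously, so they apply to penalties chosen after seeing the data and the true labels. Part (a) may be unexpected. Non-edges are more common between clusters than within them, yet giving them positive weight strictly improves the exponent whenever $\mu^2>bt_*$.

The following informal picture explains the ray and the cone. Take $\sigma=1$ and write $\gamma\sqrt{\Phi_{ij}}=gA_{ij}+\kappa/N$. The between-cluster weight moves each fitted centroid a distance of about $gb+\kappa$ toward the other, so they stay distinct only while $gb+\kappa<\mu$. Just before they merge, sample $i$ stays with its own cluster roughly when $x_i+gD_i>0$. Here $x_i\sim\mathcal N(\mu,1)$ is its signed distance from the hyperplane bisecting the centers, and $D_i$ is its within-cluster degree minus its between-cluster degree. The Chernoff exponent of this rule is the maximum of $\Psi$ on the ray $t=gs$. With $\kappa=0$ the value $g=\mu/b$ is forced. A positive $\kappa$ allows any smaller $g$, but no larger one, while the likelihood ratio test uses $g=t_*/\mu$.

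To pass this limit, the affinity of a pair has to depend on more than its own adjacency. It can still be independent of the noise.

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{ass:data} and \ref{ass:graph} hold, fix $\epsilon\in(0,1/2)$, and suppose $I_3\to\infty$. There is a randomized polynomial-time rule that computes $\bPhi$ and $\gamma$ from $\bA$ and $(\mu,\sigma,p_w,p_b,\epsilon)$, such that the solution of \eqref{eqn:cc} has $\ell(\hat\bU)\leq ne^{-(1-\epsilon)I_3}$ with high probability.
\end{theorem}

The main case of the construction takes $\sqrt{\Phi_{ij}}=1+\vartheta q_iq_j$, where $\vartheta\in(0,1)$ and $q_i\in[-1,1]$ is a clipped vote among the neighbors of $i$. The vote follows the two-stage approach to community detection of \cite{abh,mns}. Typical between-cluster pairs then carry only the weight $1-\vartheta$, which frees the strength of the vote from the constraint $g\leq\mu/b$.

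To prove the upper bounds we must show that all but a few samples in each cluster fuse exactly. It is well known that a set fuses when its residuals can be written as a flow whose capacities are the weights \cite{chiquet,jiang,jungtran}. The flow in \cite{rosenxu} is the electrical one. For sharp constants we need a flow that lets an outlying sample use nearly all of its capacity. The next lemma provides one from conditions on cuts. For sets $T,T'$ we write $w(T,T')=\sum_{i\in T}\sum_{j\in T'}w_{ij}$, with $w_{ii}=0$.

\begin{lemma}\label{lem:flow}
Let $w$ be symmetric nonnegative weights on a finite set $S$, and let $\by_i\in\R^p$, $i\in S$, sum to zero. Let $\delta\in(0,1)$ and $h>0$ satisfy $2\sqrt p\sum_{i\in S}\|\by_i\|_2\leq\delta h|S|$. Suppose that every $T\subset S$ with $|T|\leq|S|/2$ has
\[
    w(T,S\setminus T)\geq h|T|\qquad\text{and}\qquad(1-\delta)\,w(T,S\setminus T)\geq\sum_{i\in T}\|\by_i\|_2.
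\]
Then there are vectors $\bff_{ij}=-\bff_{ji}$ with $\|\bff_{ij}\|_2\leq w_{ij}$ and $\sum_{j\in S}\bff_{ij}=\by_i$ for all $i\in S$.
\end{lemma}

The dimension multiplies only the average residual. In our applications the average is negligible, so $\delta$ can be arbitrarily small.

\subsection{Thresholds for Specific Affinity Graphs}

We first return to the conditions \eqref{eqn:rx}.

\begin{corollary}\label{cor:dense}
Let Assumptions \ref{ass:data} and \ref{ass:graph} hold and fix $\epsilon\in(0,1/2)$. Each conclusion below holds with high probability.
\begin{enumerate}[label=(\alph*)]
    \item If $\mu p_w/p_b\leq(1-\epsilon)\sqrt{2\log n}$, no objective of the form \eqref{eqn:general} gives exact recovery.
    \item If $\mu p_w/p_b\geq(1+\epsilon)\sqrt{2\log n}$ and $np_w=\omega(\log n)$, then \eqref{eqn:cc} with $\bPhi=\bA$ gives exact recovery for some $\gamma$.
    \item The conclusion of (b) also holds if $p_w=\omega(p_b\sqrt{\log n})$ and $np_w\geq(2+\epsilon)\log n$. If $np_w\leq(2-\epsilon)\log n$, no $\gamma$ gives exact recovery with $\bPhi=\bA$.
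\end{enumerate}
\end{corollary}

The gap to the benchmark can be very large. If $\mu$ and $p_w>p_b$ are fixed, then $I_3$ is of order $n$ and the graph alone determines the labels. Nevertheless $I_2$ is bounded, and every objective \eqref{eqn:general} fails.

The three thresholds are closest to each other for logarithmic degrees.

\begin{corollary}\label{cor:log}
Let $a=\alpha\log n$, $b=\beta\log n$ and $\mu^2=2\nu\log n$ for constants $\alpha>\beta>0$ and $\nu>0$. Put $\nu_0=\frac\beta4\log\frac\alpha\beta$. Then $I_k/\log n\to\iota_k$, where
\[
    \iota_1=\max_{t\geq0}\Big\{\alpha(1-e^{-t})-\beta(e^t-1-t)-\frac{\beta^2t^2}{4\nu}\Big\},\qquad\iota_3=\nu+(\sqrt\alpha-\sqrt\beta)^2.
\]
We have $\iota_1<\iota_2=\iota_3$ if $\nu>\nu_0$, and $\iota_1=\iota_2<\iota_3$ if $\nu<\nu_0$. The sharp threshold for exact recovery is $\iota_1=1$ when only $\gamma$ is tuned, and $\iota_2=1$ for both \eqref{eqn:tau} and \eqref{eqn:general}. The affinities of Theorem \ref{thm:opt}, with $\epsilon$ small, give exact recovery with high probability when $\iota_3>1$.
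\end{corollary}

When $\iota_3<1$, no estimator achieves exact recovery with high probability \cite{afw,braun}. Thus, for $\nu>\nu_0$, tuning the single number $\tau$ makes convex clustering optimal among all estimators, while tuning $\gamma$ alone does not.

\section{Numerical Examples}\label{sec:examples}

Table \ref{tab:examples} evaluates the formulas of Corollary \ref{cor:log} at three parameter values. No simulation is involved. A value above one means exact recovery, and a value below one means failure.

\begin{table}[htbp]
\centering
\begin{tabular}{ccc|ccc}
$\alpha$ & $\beta$ & $\nu$ & $\iota_1$ (tune $\gamma$) & $\iota_2$ (tune $\gamma,\tau$) & $\iota_3$ (benchmark)\\ \hline
$9/4$ & $1$ & $0.9$ & $0.69$ & $1.15$ & $1.15$\\
$9/4$ & $1$ & $4$ & $0.79$ & $4.25$ & $4.25$\\
$16$ & $9$ & $0.3$ & $0.80$ & $0.80$ & $1.30$
\end{tabular}
\caption{Limiting exponents, rounded to two decimals.}
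\label{tab:examples}
\end{table}

In the first row the features contribute $0.9$ to $\iota_3$ and the graph contributes $0.25$, so neither is enough alone. The path for $\bPhi=\bA$ fails, while the tuned affinities \eqref{eqn:tau} succeed. In the second row the features alone are more than enough, and each cluster induces a connected graph with high probability because $\alpha>1$. The path still fails. In the third row the labels are recoverable, but by no objective of the form \eqref{eqn:general}.

\section{Discussion and Future Directions}\label{sec:discussion}

These results prove a form of the recommendation of Rosen and Xu in their own model, and they measure how far it goes. With strong features, one affinity parameter recovers everything that the solution path loses. With weak features, no reweighting of edges and non-edges helps, and the gain has to come from affinities that use the wider graph.

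Our loss counts labels, so the lower bounds do not rule out small mean squared error under weaker conditions. The two goals call for different tuning: our $\gamma$ lies just below the point where the clusters merge, and the fitted centroids are heavily shrunk. After exact recovery, replacing them by the cluster averages gives mean squared error $O_P(\sigma^2/n)$.

Several questions remain. Our tuning parameters depend on the model, and we do not analyze a data-driven choice. The lower bounds concern the partition defined by equal rows of $\hat\bU$. They do not cover a further rounding step, or convex programs of a different form, such as the semidefinite relaxations that are optimal for the block model \cite{hwx}. It would also be useful to find the exponents for three or more clusters and for growing $p$.

\appendix

\section{Proofs of main results}

After translating and rescaling, we take $\sigma=1$ and $\bc_\pm=\pm\bc$ with $\|\bc\|=\mu$. Norms without a subscript are Euclidean. Positive constants $c,C$ depend only on $c_0$ and $p$, and $C_\epsilon$ may also depend on $\epsilon$. Inequalities are asserted for large $n$. Each $o(\cdot)$ term has a deterministic rate that is uniform over the vertices, sets and penalties under discussion. We pass to subsequences when splitting into cases.

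For weights $w$, let $w_{\rm in}(i)=w(i,V_{z_i})$ and $w_{\rm out}(i)=w(i,V_{-z_i})$. The same quantities for $\bA$ are $d_{\rm in}(i)$ and $d_{\rm out}(i)$, and $D_i=d_{\rm in}(i)-d_{\rm out}(i)$. A matrix $\hat\bU$ minimizes \eqref{eqn:cc} or \eqref{eqn:general} if and only if
\begin{equation}
    \bX_i-\hat\bU_i=\sum_{j\neq i}\bff_{ij}\qquad\text{for all }i, \label{eqn:kkt}
\end{equation}
for some $\bff_{ij}=-\bff_{ji}$, where $\bff_{ij}$ is a subgradient at $\hat\bU_i-\hat\bU_j$ of the penalty on the pair $\{i,j\}$. We will also use the bound
\begin{equation}
    \E e^{s\|\bE_i\|}\leq C(1+s)^pe^{s^2/2},\qquad s\geq0, \label{eqn:chi}
\end{equation}
which follows by completing the square in polar coordinates.

\subsection{Proof of Theorem \ref{thm:every}}

\begin{proof}
Condition on $\bPhi$. With high probability the cluster averages satisfy $\bar\bX_\pm=\pm\bc+o(1)$, and $\max_i\|\bE_i\|\leq C\sqrt{\log n}$. Suppose that $w=\gamma\sqrt{\Phi}$ gives exact recovery with centroids $\bu_+\neq\bu_-$. Let $\be$ be the unit vector along $\bu_+-\bu_-$, and let $\bar w=w(V_+,V_-)/N$. Then $\bff_{ij}=w_{ij}\be$ on $V_+\times V_-$, and summing \eqref{eqn:kkt} over each cluster gives $\bu_\pm=\bar\bX_\pm\mp\bar w\be$. Hence
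\[
    \bar\bX_+-\bar\bX_-=(\|\bu_+-\bu_-\|+2\bar w)\,\be,
\]
so $\be=\bc/\mu+o(1)$ and $\bar w\leq(1+o(1))\mu$.

Taking the inner product of \eqref{eqn:kkt} with $z_i\be$ gives $z_i\ip{\bE_i}{\be}+\bar w+o(1)\geq w_{\rm out}(i)-w_{\rm in}(i)$. Therefore
\[
    r_i:=w_{\rm in}(i)-w_{\rm out}(i)+\bar w\ \geq\ G_i-o(\sqrt{\log n}),
\]
where the $G_i=-z_i\ip{\bE_i}{\bc}/\mu$ are independent standard normal variables. Each $r_i$ is $\gamma$ times a number determined by $\bPhi$ and the labels. Let $T$ index the $\lceil n/\log n\rceil$ smallest of these numbers. Since $T$ depends on neither $\gamma$ nor $\bE$, with high probability $\max_{i\in T}G_i\geq(1-o(1))\sqrt{2\log n}$.

It follows that $r_j\geq(1-o(1))\sqrt{2\log n}$ for every $j\notin T$, while $r_j\geq-C\sqrt{\log n}$ on $T$. The average of the $r_j$ is thus at least $(1-o(1))\sqrt{2\log n}$. This average equals $\varrho\bar w\leq(1+o(1))\varrho\mu$, a contradiction.
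\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}

\begin{proof}
The arrays $(\sum_j\bff_{ij})_{i\in S}$ produced by admissible flows form a compact convex set with support function $P(\bZ)=\sum_{i<j}w_{ij}\|\bZ_i-\bZ_j\|$. It is enough to show that $\sum_i\ip{\by_i}{\bZ_i}\leq P(\bZ)$ for all $\bZ$. Both sides are unchanged by a common translation of the rows, so we may assume that every column of $\bZ$ has median zero.

For a scalar function $x\geq0$ on $S$, the coarea formula reads $P(x)=\int_0^\infty w(\{x>r\},\{x\leq r\})\,dr$. If $x$ is supported on at most half of $S$, the hypotheses give
\begin{equation}
    h\sum_ix_i\leq P(x),\qquad\sum_i\|\by_i\|x_i\leq(1-\delta)P(x). \label{eqn:coarea}
\end{equation}
Apply the first inequality to the positive and negative parts of every column to get
\[
    h\sum_i\|\bZ_i\|\leq h\sum_i\|\bZ_i\|_1\leq\sum_{i<j}w_{ij}\|\bZ_i-\bZ_j\|_1\leq\sqrt p\,P(\bZ).
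\]
A median $r$ of the numbers $\|\bZ_i\|$ therefore satisfies $r\leq2\sqrt p\,P(\bZ)/(h|S|)$. Now apply the second inequality in \eqref{eqn:coarea} to $x_i=(\|\bZ_i\|-r)_+$, for which $P(x)\leq P(\bZ)$:
\[
    \sum_i\ip{\by_i}{\bZ_i}\leq r\sum_i\|\by_i\|+\sum_i\|\by_i\|x_i\leq\delta P(\bZ)+(1-\delta)P(\bZ).\qedhere
\]
\end{proof}

\subsection{Properties of the exponents and the graph}

Let $D$ be the difference of independent $\mathrm{Binom}(N,p_w)$ and $\mathrm{Binom}(N,p_b)$ variables, so that $\E e^{-tD}=e^{-H(t)}$. The variable $D_i$ has one fewer within-cluster trial. It is stochastically smaller than $D$, and $\E e^{-tD_i}\leq2e^{-H(t)}$ for $t\geq0$.

Let $P_t$ be the law with density $e^{-tD+H(t)}$. Under $P_t$ the two binomials are independent, with success probabilities
\[
    p_w(t)=\frac{p_we^{-t}}{1-p_w+p_we^{-t}},\qquad p_b(t)=\frac{p_be^t}{1-p_b+p_be^t}.
\]
The mean of $D$ under $P_t$ is $H'(t)=N(p_w(t)-p_b(t))$, and its variance is
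\[
    v(t)=-H''(t)=Np_w(t)(1-p_w(t))+Np_b(t)(1-p_b(t)).
\]
We have $|v'|\leq v$ and $a/2\leq v(0)\leq2a$. Put $K(t)=H(t)-tH'(t)=\int_0^tuv(u)\,du$. Then
\begin{equation}
\begin{aligned}
    &v(t)\leq6a,\qquad H'(t)+b\geq a-6at,\qquad K(t)\geq cat^2&&(0\leq t\leq1),\\
    &K(t)\geq ca,\qquad K(t)\geq tv(t)/8&&(t\geq1).
\end{aligned}\label{eqn:K}
\end{equation}
The last bound comes from integrating over $[t-\frac12,t]$. The restriction of $\Psi$ to the ray is $\psi(t)=H(t)+bt-b^2t^2/(2\mu^2)$, and \eqref{eqn:K} gives
\begin{equation}
    I_1\geq\psi(t)\geq at-3at^2-\frac{b^2t^2}{2\mu^2},\qquad0\leq t\leq1. \label{eqn:psi}
\end{equation}
The choice $t=c_0/(6b)$ shows that
\begin{equation}
    a/b\leq C(1+I_1). \label{eqn:ratio}
\end{equation}

\begin{lemma}\label{lem:max}
For $k\in\{1,2\}$, the maximizer $(s,t)$ defining $I_k$ has $s>0$ and
\[
    I_k=\frac{s^2}2+K(t),\qquad0\leq H'(t)+b\leq\frac{bs}\mu,\qquad v(t)\geq\frac{\sqrt{ab}}4.
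\]
If $k=2$, then also $s\geq\mu$.
\end{lemma}

\begin{proof}
The feasible set is invariant under scaling, so $s(\mu-s)+tH'(t)=0$. This gives the formula for $I_k$. If $k=1$, then $\psi'(0)=a>0$. Hence $t>0$, and $\psi'(t)=0$ reads $H'(t)+b=bs/\mu$. If $k=2$, the directions $(1,0)$ and $(b,\mu)$ are feasible, which gives $s\geq\mu$ and $H'(t)+b\leq bs/\mu$. In this case $H'(t)\geq0$, because a positive $t$ can be decreased and $H'(0)=a-b\geq0$.

Since $p_w,p_b\leq1/2$, we have $p_w(t)+p_b(t)\leq1$. The bound $H'(t)+b\geq0$ gives $p_b(t)-p_w(t)\leq1/2$, so $p_b(t)\leq3/4$. Thus $p_b(t)=p_be^t(1-p_b(t))/(1-p_b)\geq p_be^t/4$. Also $p_we^{-t}\leq p_w(t)\leq1/2$. Therefore $v(t)\geq ae^{-t}/2+be^t/16\geq\sqrt{ab}/4$.
\end{proof}

The maximizing $t$ can diverge, so the upper bounds use a truncated version.

\begin{lemma}\label{lem:trunc}
For $k\in\{1,2\}$ there is a point $(s,t)$, feasible for $I_k$, with $0<s^2\leq2I_k$,
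\[
    \Psi(s,t)\geq(1-\epsilon/4)I_k\qquad\text{and}\qquad L:=ta+\mu s-bt\leq C_\epsilon I_k.
\]
\end{lemma}

\begin{proof}
Let $(s',t')$ be the maximizer and let $t_0\geq1$ be a constant. Take $t=\min(t',t_0)$, with $s=bt/\mu$ if $k=1$ and $s=s'$ if $k=2$. Then $0<s\leq s'\leq\sqrt{2I_k}$. The first term of $H$ increases by at most $2ae^{-t_0}$ on $[t_0,\infty)$, and the second has derivative at most $-b$. Hence
\begin{equation}
    H(u)-H(t_0)\leq2ae^{-t_0},\qquad\psi(u)-\psi(t_0)\leq2ae^{-t_0}\qquad(u\geq t_0). \label{eqn:trunc}
\end{equation}
If $t'>t_0$ then $I_k\geq K(t')\geq ca$, so a large $t_0=t_0(\epsilon)$ gives the bound on $\Psi$.

The quantity $\mu s-bt$ is zero for $k=1$ and at most $s^2$ for $k=2$. If $t'\leq1/12$, then $a/2\leq H'(t)+b\leq bs/\mu$, so $ta\leq2s^2$. Otherwise $a\leq CK(t')\leq CI_k$, and $ta\leq Ct_0I_k$.
\end{proof}

\begin{lemma}\label{lem:typical}
Fix $\eta>0$. The following hold with high probability.
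\begin{enumerate}[label=(\roman*)]
    \item Every $T\subset V$ with $|T|\leq N/20$ spans at most $(4+2a\sqrt{|T|/N})|T|$ edges, and at most $(4+2b\sqrt{|T|/N})|T|$ between-cluster edges.
    \item Disjoint subsets $T,T'$ of one cluster with $|T|\geq\eta N$ and $|T'|\geq N/3$ have $A(T,T')\geq a|T|/6$.
    \item $A(V_+,V_-)=(1+o(1))Nb$, $\ \sum_i|d_{\rm out}(i)-b|=o(Na)$, and $\min_iD_i\geq-N^{2/3}$.
    \item $A(B,V)\leq3a\sqrt{n|B|}$ for every $B\subset V$.
    \item $\|\sum_{i\in V_\pm}\bE_i\|=o(N)$ and $\sum_i\|\bE_i\|^2\leq2np$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $|T|=m=xN$ and $y=4+2a\sqrt x$. The number of edges in $T$ has mean at most $\frac12axm$. By the Chernoff bound it exceeds $ym$ with probability at most $(eax/(2y))^{ym}\leq x^{2m}$. There are at most $(2e/x)^m$ such sets, and $\sum_{1\leq m\leq N/20}(2em/N)^m\to0$. The same argument applies to between-cluster edges with $b$ in place of $a$.

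In (ii), each of at most $2\cdot3^N$ pairs fails with probability at most $e^{-\eta aN/24}$, and $a\to\infty$. The three claims of (iii) follow from the inequalities of Chebyshev, Markov and Hoeffding, respectively. Each degree has mean and variance at most $2a$. Markov's inequality for the centered degrees then shows that the squared degrees sum to at most $9na^2$ with high probability, and Cauchy--Schwarz gives (iv). Part (v) is the law of large numbers.
\end{proof}

We record two consequences. By (v) and Cauchy--Schwarz, the average of $\bE_i$ over $V_\pm\setminus B$ is $o(1)$ whenever $|B|=o(N)$. By (iv) and \eqref{eqn:ratio}, if $J\geq I_1$ and $J\to\infty$, then
\begin{equation}
    A(B,V)=o(Nb)\qquad\text{whenever }|B|\leq ne^{-J/2}. \label{eqn:smallB}
\end{equation}

\subsection{Proof of Theorems \ref{thm:path}(a) and \ref{thm:pair}(a)}

We first prove a deterministic criterion, which is used again for Theorem \ref{thm:opt}.

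\begin{lemma}\label{lem:cert}
Fix $\delta\in(0,1/2)$ and $\eta>0$. Consider a sequence of instances of \eqref{eqn:cc} with weights $w_{ij}=\gamma\sqrt{\Phi_{ij}}$, in which the noise satisfies Lemma \ref{lem:typical}(v). Put $\mu_\delta=(1-\delta)\mu$ and $R_i=\|\bE_i\|+|w_{\rm out}(i)-\mu_\delta|$. Suppose that $W\geq\mu_\delta$ and $B\subset V$ satisfy the following.
\begin{enumerate}[label=(C\arabic*)]
    \item $|B|=o(N)$, $\ w(B,V)=o(N\mu)$, and $w(V_+,V_-)=N\mu_\delta+o(N\mu)$.
    \item $\sum_iR_i=o(NW)$, and $R_i+3w(i,B)\leq(1-\delta)w_{\rm in}(i)-\delta W/2$ for all $i\notin B$.
    \item Within each cluster, $w(T,T)\leq\delta W|T|/4$ if $|T|\leq\eta N$, and $w(T,T')\geq W|T|/6$ if $T,T'$ are disjoint with $|T|\geq\eta N$ and $|T'|\geq N/3$.
\end{enumerate}
Then $\ell(\hat\bU)\leq|B|$ for large $n$.
\end{lemma}

\begin{proof}
Let $S_\pm=V_\pm\setminus B$. Let $\tilde\bU$ minimize the objective among matrices that are constant on $S_+$ and on $S_-$, and call these two rows $\bu_\pm$. Its optimality conditions provide subgradients $\bff_{ij}=-\bff_{ji}$ for all pairs not contained in $S_+$ or in $S_-$, with two properties. First, \eqref{eqn:kkt} holds for $\tilde\bU$ at every $i\in B$. Second, the residuals
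\[
    \by_i=\bX_i-\bu_\pm-\bF_i,\qquad\bF_i=\sum_{j\notin S_\pm}\bff_{ij}\qquad(i\in S_\pm),
\]
sum to zero over each of $S_+$ and $S_-$. Thus $\bu_\pm=\pm\bc-\bar\bF_\pm+o(1)$, where $\bar\bF_\pm$ is the average of $\bF_i$ over $S_\pm$. By (C1), $\|\bar\bF_\pm\|\leq\mu_\delta+o(\mu)$, so $\bu_+\neq\bu_-$.

Let $\be$ be the unit vector along $\bu_+-\bu_-$. We treat $S=S_+$, the other set being symmetric. Since $\bff_{ij}=w_{ij}\be$ on $S_+\times S_-$, we have $\|\bF_i-w_{\rm out}(i)\be\|\leq2w(i,B)$. Averaging and using (C1) gives $\bar\bF_+=\mu_\delta\be+o(\mu)$. As $c_0\leq\mu\leq2W$,
\[
    \|\by_i\|\leq R_i+2w(i,B)+o(W).
\]
Hence $\sum_{i\in S}\|\by_i\|=o(NW)$. By (C2) and $w_{\rm in}(i)\leq w(i,S)+w(i,B)$,
\[
    \|\by_i\|\leq(1-\delta)w(i,S)-\delta W/2+o(W).
\]
For $T\subset S$ with $|T|\leq\eta N$, summing this over $T$ and using (C3) gives
\[
    (1-\delta)w(T,S\setminus T)\geq\sum_{i\in T}\|\by_i\|+\delta W|T|/8.
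\]
For $\eta N\leq|T|\leq|S|/2$, (C3) gives $w(T,S\setminus T)\geq W|T|/6\geq\eta NW/6$, which is of larger order than $\sum_{i\in S}\|\by_i\|$. Lemma \ref{lem:flow} therefore applies with $h=\delta W/8$. It supplies the subgradients for pairs inside $S_+$, and likewise inside $S_-$, that complete \eqref{eqn:kkt}. So $\hat\bU=\tilde\bU$ and $\ell(\hat\bU)\leq|B|$.
\end{proof}

We now prove the two upper bounds together.

\begin{proof}
Let $k\in\{1,2\}$, write $I=I_k$, and take $s,t,L$ from Lemma \ref{lem:trunc}. For a small constant $\delta$, set
\[
    g=(1-\delta)\frac ts,\qquad\kappa=(1-\delta)\Big(\mu-\frac{bt}s\Big),\qquad w_{ij}=gA_{ij}+\frac\kappa N,\qquad W=ga+\kappa.
\]
These are the weights of \eqref{eqn:tau} with $\gamma=g+\kappa/N$ and $\tau=\kappa/(N\gamma)$, and $\tau=0$ when $k=1$. We have $gb+\kappa=\mu_\delta\leq W$ and $R_i=\|\bE_i\|+g|d_{\rm out}(i)-b|$. Concavity gives $H(t)\leq t(a-b)$, so $\Psi(s,t)\leq L-s^2/2\leq L^2/(2s^2)$. Hence $W=(1-\delta)L/s\to\infty$. Define
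\[
    B_0=\{i\colon R_i>(1-\delta)(gd_{\rm in}(i)+\kappa)-\delta W\}.
\]

Let $Y=td_{\rm in}(i)+\mu s-bt$, so that $0\leq\E Y\leq L$. The variables $\bE_i$, $d_{\rm out}(i)$ and $Y$ are independent. Since $sg\leq t$ and $sW\leq L$, the Chernoff bound with parameter $s$ gives
\[
    P(i\in B_0)\leq e^{\delta L}\ \E e^{s\|\bE_i\|}\ \E e^{t|d_{\rm out}(i)-b|}\ \E e^{-(1-\delta)^2Y}.
\]
A Bernoulli variable with mean at most $1/2$ has nonnegative odd central moments, so $\E e^{t|d_{\rm out}(i)-b|}\leq2\E e^{t(d_{\rm out}(i)-b)}$. Two applications of Jensen's inequality give
\[
    \E e^{-(1-\delta)^2Y}\leq(\E e^{-Y})^{(1-\delta)^2}\leq e^{2\delta L}\,\E e^{-Y}.
\]
Finally, $\E e^{t(d_{\rm out}(i)-b)}\,\E e^{-Y}=e^{-\mu s}\,\E e^{-tD_i}\leq2e^{-\mu s-H(t)}$. Together with \eqref{eqn:chi},
\[
    P(i\in B_0)\leq C(1+s)^pe^{-\Psi(s,t)+3\delta L}\leq e^{-(1-\epsilon/2)I}
\]
once $\delta=\delta(\epsilon)$ is small enough. By Markov's inequality, $2|B_0|\leq ne^{-(1-\epsilon)I}$ with high probability. We work on this event and on that of Lemma \ref{lem:typical}.

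Next we enlarge $B_0$ by a standard core construction (compare \cite{alonkahale}). Starting from $B_0$, repeatedly add a vertex with more than $\delta a/12$ neighbors in the current set, and let $B$ be the final set. If $B_0$ is empty, so is $B$. Otherwise, $|B_0|$ additions would produce a set of size $2|B_0|=o(N)$ spanning at least $\delta a|B_0|/12$ edges, contrary to Lemma \ref{lem:typical}(i). So $|B|\leq2|B_0|$.

It remains to check the conditions of Lemma \ref{lem:cert}. Condition (C1) follows from \eqref{eqn:smallB}, Lemma \ref{lem:typical}(iii) and $gb+\kappa=\mu_\delta$. For (C2), we have $\sum_iR_i=O(N)+o(Nga)=o(NW)$. Each $i\notin B$ lies outside $B_0$ and has $3w(i,B)\leq\delta W/4+o(W)$, while $w_{\rm in}(i)=gd_{\rm in}(i)+\kappa-\kappa/N$. This gives the rest of (C2). For (C3), Lemma \ref{lem:typical}(i) gives
\[
    w(T,T)\leq\big(2g(4+2a\sqrt\eta)+\kappa\eta\big)|T|\leq\delta W|T|/4\qquad(|T|\leq\eta N)
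\]
when $\eta=\eta(\delta)$ is small, and Lemma \ref{lem:typical}(ii) handles large sets. Thus $\ell(\hat\bU)\leq|B|\leq ne^{-(1-\epsilon)I}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:path}(b) and \ref{thm:pair}(b,c)}

We first bound from below the probability that a vertex has an unfavorable neighborhood.

\begin{lemma}\label{lem:tail}
Let $k\in\{1,2\}$, let $(s,t)$ be the maximizer defining $I_k$, and let $J\geq I_k$ with $J\to\infty$. For fixed $\delta>0$ and any deterministic $0\leq\Lambda\leq16+o(b)$,
\[
    P\big(D+b+\Lambda\leq(1+\delta)bs/\mu\big)\geq e^{-K(t)-o(J)}.
\]
\end{lemma}

\begin{proof}
We may assume that either $J=o(a)$ or $a=O(J)$. In the first case, $K(t)\leq J$ and \eqref{eqn:K} force $t\to0$. Hence $bs/\mu\geq H'(t)+b\geq(1-o(1))a$. The variable $D+b$ has mean $a$ and variance at most $2a$, and $\Lambda=o(a)$, so the probability tends to one.

In the second case, write $v=v(t)$. By \eqref{eqn:K}, $(1+t)v=O(J)$. By Lemma \ref{lem:max}, $v\to\infty$ and $v\geq b/4$, so $\Lambda+\sqrt v=o(v)$. Choose positive $h\to0$ with $\Lambda+\sqrt v=o(hv)$. Under $P_{t+h}$, the variable $D$ has mean $H'(t)-(1+o(1))hv$ and variance $(1+o(1))v$. The event
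\[
    H'(t)-2hv\leq D\leq H'(t)-\Lambda
\]
thus has $P_{t+h}$-probability tending to one. By Lemma \ref{lem:max}, it is contained in the event of the statement. On it, the bound $H(t+h)\leq H(t)+hH'(t)$ gives
\[
    \frac{dP}{dP_{t+h}}=e^{(t+h)D-H(t+h)}\geq e^{-K(t)-2h(t+h)v}=e^{-K(t)-o(J)}.\qedhere
\]
\end{proof}

We now prove the three lower bounds together.

\begin{proof}
Let $k,s,t,J$ be as in Lemma \ref{lem:tail} and put $M=\lfloor ne^{-(1+\epsilon)J}\rfloor$. We may assume $M\geq1$. For Theorem \ref{thm:pair}(c), take $J=(1-\epsilon)\log n$, so that this is automatic. Fix a small $\delta>0$ and work on the event of Lemma \ref{lem:typical}. Suppose that $\hat\bU$ minimizes \eqref{eqn:general} and that a set $B$ as in Definition \ref{def:loss} has $|B|<M$. There are two cases to exclude:
\begin{enumerate}[label=(\Roman*)]
    \item $\phi_0$ and $\phi_1$ are seminorms, with $\phi_0=0$ if $k=1$;
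    \item $k=2$, the penalties are even convex functions, and $B=\emptyset$.
\end{enumerate}

\emph{Step 1: a necessary condition at each vertex.} Let $\bu_\pm$ be the common rows of $\hat\bU$ on $S_\pm=V_\pm\setminus B$, and let $\be$ be the unit vector along $\bu_+-\bu_-$. Define weights by the one-sided directional derivatives
\[
    w_{ij}=\phi_{A_{ij}}'(0;\be)=gA_{ij}+\kappa/N\geq0,
\]
where $\kappa=N\phi_0'(0;\be)\geq0$ and $g=\phi_1'(0;\be)-\phi_0'(0;\be)$.

For an even convex $\phi$, a subgradient $\bff$ at $r\be$ with $r>0$ satisfies $\ip{\bff}{\be}\geq(\phi(r\be)-\phi(0))/r\geq\phi'(0;\be)$. A subgradient at zero satisfies $|\ip{\bff}{\be}|\leq\phi'(0;\be)$, and for a seminorm this holds at every point. So in both cases
\[
    \ip{\bff_{ij}}{\be}\geq w_{ij}\ \text{ on }S_+\times S_-,\qquad|\ip{\bff_{ij}}{\be}|\leq w_{ij}\ \text{ for pairs not joining }S_+\text{ to }S_-.
\]
The first relation is an equality in case (I). Put $F_\pm=\pm|S_\pm|^{-1}\sum_{i\in S_\pm}\sum_{j\notin S_\pm}\ip{\bff_{ij}}{\be}$. Then
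\begin{equation}
\begin{aligned}
    |S_\pm|F_\pm&=w(V_+,V_-)+O(w(B,V))&&\text{in case (I)},\\
    NF_+=NF_-&\geq w(V_+,V_-)&&\text{in case (II)}.
\end{aligned}\label{eqn:F}
\end{equation}
Averaging \eqref{eqn:kkt} over $S_\pm$ gives $\ip{\bu_\pm}{\be}=\pm\ip{\bc}{\be}\mp F_\pm+o(1)$. Since $\ip{\bu_+-\bu_-}{\be}>0$,
\begin{equation}
    F_++F_-\leq2\mu+o(1). \label{eqn:budget}
\end{equation}
At a single $i\in S_+$, \eqref{eqn:kkt} gives $\ip{\bX_i-\bu_+}{\be}\geq w(i,S_-)-w(i,V\setminus S_-)$, and hence
\begin{equation}
    -\ip{\bE_i}{\be}\leq F_++gD_i+2w(i,B\cap V_-)+o(1). \label{eqn:local}
\end{equation}

\emph{Step 2: removing the dependence on the penalty.} We claim there is a deterministic $\Lambda=16+o(b)$, with $\Lambda\geq0$, such that every $i\in S_+$ with
\begin{equation}
    D_i+b+\Lambda\leq(1+\delta)\frac{bs}\mu\qquad\text{and}\qquad A(i,B\cap V_-)\leq8+4b\sqrt{2M/N} \label{eqn:weak}
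\end{equation}
satisfies
\begin{equation}
    -\ip{\bE_i}{\be}<(1+2\delta)s+1. \label{eqn:claim}
\end{equation}

Suppose first that $g\geq0$. Put $\kappa'=\kappa$ in case (I), and $\kappa'=F_+-gA(V_+,V_-)/N\geq0$ in case (II). By \eqref{eqn:F}, \eqref{eqn:smallB} and Lemma \ref{lem:typical}(iii), we have $F_\pm=(1+o(1))(gb+\kappa')$. So \eqref{eqn:budget} gives $gb+\kappa'\leq(1+o(1))\mu$. Under the second condition in \eqref{eqn:weak}, inequality \eqref{eqn:local} becomes
\[
    -\ip{\bE_i}{\be}\leq g\big(D_i+b+16+o(b)\big)+(1+o(1))\kappa'+o(1).
\]
The $o(b)$ term is bounded by a nonnegative deterministic sequence that depends on neither $B$ nor the penalties, and this defines $\Lambda$. Now $\kappa'=0$ if $k=1$, and $s\geq\mu$ if $k=2$. By the first condition in \eqref{eqn:weak}, the right side is therefore at most
\[
    (1+\delta)(gb+\kappa')\frac s\mu+o(1)\leq(1+\delta+o(1))s+o(1),
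\]
which proves \eqref{eqn:claim}.

Suppose instead that $g<0$, which can happen only for $k=2$. All weights are then at most $\kappa/N$, and $|g|\leq\kappa/N$. At least $N^2/3$ between-cluster pairs are non-edges, so $w(V_+,V_-)\geq N\kappa/3$, while $w(B,V)=o(N\kappa)$. By \eqref{eqn:F}, $F_+=(1+o(1))F_-$ and $F_\pm\geq\kappa/4$. By \eqref{eqn:budget}, $F_+\leq(1+o(1))\mu$ and $\kappa=O(\mu)$. Lemma \ref{lem:typical}(iii) gives $gD_i\leq\kappa N^{-1/3}$. So the right side of \eqref{eqn:local} is at most $(1+o(1))\mu\leq(1+o(1))s$, and \eqref{eqn:claim} holds again.

\emph{Step 3: many vertices violate the condition.} Fix a finite set of unit vectors such that every unit vector has inner product at least $1-\delta$ with one of them. Put $r=((1+2\delta)s+2)/(1-\delta)$. For a member $\be'$ of this set and $i\in V_+$, let $\chi_i$ indicate that the first condition in \eqref{eqn:weak} holds and $\|\bE_i+r\be'\|\leq1$. By Lemma \ref{lem:tail} and $s^2/2+K(t)\leq J$,
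\[
    \E\chi_i\geq c\,e^{-K(t)-o(J)}e^{-(r+1)^2/2}\geq e^{-(1+\epsilon/2)J}
\]
for $\delta=\delta(\epsilon)$ small enough.

For distinct $i,j\in V_+$, the variables $\chi_i$ and $\chi_j$ are conditionally independent given $A_{ij}$. By symmetry, $\Cov(\chi_i,\chi_j)=\Var(\E[\chi_i\mid A_{ij}])$. The $A_{ij}$ are independent, so by Bessel's inequality the sum of these covariances over $j\neq i$ is at most $\Var(\chi_i)$. Hence $\Var(\sum_i\chi_i)\leq2\sum_i\E\chi_i$. The mean $\sum_i\E\chi_i$ is at least $Me^{\epsilon J/2}/2$. By Chebyshev's inequality, with high probability $\sum_i\chi_i\geq2M$ for every $\be'$ in the finite set. This event does not depend on the penalties.

On this event, choose $\be'$ with $\ip{\be}{\be'}\geq1-\delta$. Since $|B|<M$, there is a set $T\subset S_+$ of exactly $M$ vertices with $\chi_i=1$. By Lemma \ref{lem:typical}(i), $T\cup B$ spans at most $2M(4+2b\sqrt{2M/N})$ between-cluster edges. Some $i\in T$ therefore satisfies both conditions in \eqref{eqn:weak}. For this vertex,
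\[
    -\ip{\bE_i}{\be}\geq(1-\delta)r-1=(1+2\delta)s+1,
\]
which contradicts \eqref{eqn:claim}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

We use the following result of Yun and Prouti\`ere \cite{yun}; see also Section 2.1, Theorem 2.5 and Proposition 2.10 of \cite{mns}. In a block model with two equal communities and edge probabilities $q_w\geq q_b$ satisfying $n(q_w-q_b)^2/(q_w+q_b)\to\infty$, a polynomial-time algorithm recovers all but $o(n)$ labels, up to a global sign, with high probability. After a random permutation of the vertices, this applies to any fixed balanced labeling.

\begin{proof}
If $H_*<\sqrt{I_3}$, then $I_2\geq\mu^2/2=(1-o(1))I_3$, and we use Theorem \ref{thm:pair}(a) with $\epsilon/2$. So assume $H_*\geq\sqrt{I_3}\to\infty$.

Let $t=\min(t_*,t_0)$ for a large constant $t_0=t_0(\epsilon)\geq1$. If $t_*>t_0$, then $H_*=K(t_*)\geq ca$. So by \eqref{eqn:trunc} we can arrange $H(t)\geq(1-\epsilon/8)H_*$. The formulas for $t_*$ and $H_*$ give
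\[
    t_*\leq\frac{a-b}b,\qquad H_*\geq(\sqrt a-\sqrt b)^2\geq\frac{(a-b)^2}{4a}.
\]
Treating $a\leq2b$ and $a>2b$ separately, we find $t\leq2t_0(a-b)/a$. Since also $H(t)\leq t(a-b)$,
\begin{equation}
    (a-b)^2/a\to\infty,\qquad t(a-b)+t^2a\leq C_\epsilon H_*. \label{eqn:snr}
\end{equation}

\emph{Step 1: the votes.} Put each pair $\{i,j\}$ in a set $\Omega$ independently with a small constant probability $\delta$. The edges of $\bA$ that lie in $\Omega$ form a block model with probabilities $\delta p_w$ and $\delta p_b$. By \eqref{eqn:snr}, the cited algorithm applied to this graph returns labels $\hat z$ with $o(n)$ errors up to sign. The weights below do not depend on this sign, so we take it to be correct. With high probability each vertex also lies in at most $5\delta N/2$ pairs of $\Omega$. We condition on $\Omega$, the entries of $\bA$ in $\Omega$, and $\hat z$, and assume both properties. The other entries of $\bA$ keep their original law. Define
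\[
    \hat D_i=\sum_{j\neq i\colon\{i,j\}\notin\Omega}(A_{ij}-p_b)\hat z_j.
\]

The quantity $\log\E e^{-tz_i\hat D_i}$ is a sum of terms $\log\E e^{\pm t(A_{ij}-p_b)}$. By \eqref{eqn:snr}, each has absolute value at most $t(p_w-p_b)+e^{t_0}t^2p_w\leq C_\epsilon H_*/N$. A sum of $N$ within-cluster terms with the minus sign and $N$ between-cluster terms with the plus sign equals $-H(t)$. Our sum is obtained from that one by deleting or changing at most $3\delta N$ terms. Hence, for small $\delta$,
\[
    \E e^{-tz_i\hat D_i}\leq e^{-(1-\epsilon/4)H_*}.
\]
Let $h=(1-\epsilon/2)H_*$, and let $q_i$ be the point of $[-1,1]$ nearest to $t\hat D_i/h$. Markov's inequality and the bound $hz_iq_i\geq\min(h,tz_i\hat D_i)$ give
\begin{equation}
    P(q_i\neq z_i)\leq e^{-\epsilon H_*/4},\qquad\E e^{-hz_iq_i}\leq2e^{-h}. \label{eqn:votes}
\end{equation}

\emph{Step 2: the weights.} Put $\lambda=h/(2\mu)$ and
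\[
    \gamma\sqrt{\Phi_{ij}}=w_{ij}=\frac{\mu_\delta+\lambda(1+q_iq_j)}N,\qquad W=\mu_\delta+2\lambda.
\]
Then $0<w_{ij}\leq W/N$, $\ W\geq2\sqrt{(1-\delta)h}\to\infty$, and $W=O(I_3)$. By \eqref{eqn:votes}, with high probability at most $ne^{-\epsilon H_*/8}$ vertices have $q_i\neq z_i$. As $\lambda=O(H_*)$, on this event
\begin{equation}
    w_{\rm out}(i)=\mu_\delta+\lambda(1-z_iq_i)+o(1),\qquad w_{\rm in}(i)=\mu_\delta+\lambda(1+z_iq_i)+o(W). \label{eqn:winout}
\end{equation}
Let $B=\{i\colon\|\bE_i\|>\mu_\delta+2\lambda z_iq_i-2\delta W\}$. The Chernoff bound with parameter $\mu$, together with \eqref{eqn:chi}, \eqref{eqn:votes} and $\mu W\leq\mu^2+h$, gives
\[
    P(i\in B)\leq C(1+\mu)^pe^{-(1-6\delta)(\mu^2/2+h)}\leq e^{-(1-3\epsilon/4)I_3}
\]
for small $\delta$. So $|B|\leq ne^{-(1-\epsilon)I_3}$ with high probability.

We finish with Lemma \ref{lem:cert}. We have $w(B,V)\leq2W|B|=o(N)$, and \eqref{eqn:winout} gives $\sum_i|w_{\rm out}(i)-\mu_\delta|=o(N)$. This proves (C1), as well as $\sum_iR_i=O(N)=o(NW)$. For $i\notin B$, \eqref{eqn:winout} gives $R_i\leq w_{\rm in}(i)-2\delta W+o(W)$. Since $w_{\rm in}(i)\leq W$ and $w(i,B)=o(W)$, (C2) follows. Condition (C3) holds with $\eta=\delta/4$, because $w_{ij}\leq W/N$ with equality for within-cluster pairs outside a set of $o(N)$ vertices. Hence $\ell(\hat\bU)\leq|B|$.
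\end{proof}

\subsection{Proof of Corollaries \ref{cor:dense} and \ref{cor:log}}

Since $\ell$ is an integer, each of the three upper bounds, applied with a small enough $\epsilon$, gives exact recovery when $\liminf I_k/\log n>1$. For $k\in\{1,2\}$, the lower bounds exclude exact recovery when $\limsup I_k/\log n<1$.

\begin{proof}[Proof of Corollary \ref{cor:dense}]
On the cone, $\Psi(s,t)\leq\mu s-s^2/2+t(a-b)\leq s\mu a/b-s^2/2$. So $I_2\leq(\mu a/b)^2/2$, which proves (a). For (b), put $R=(1+\epsilon)\sqrt{2\log n}$ and take $t=R^2/a\to0$ in \eqref{eqn:psi}. This gives $I_1\geq(1-o(1))R^2/2$.

For the first claim of (c), part (b) lets us assume $a=O(\log n)$, so that $b=o(\sqrt{\log n})$. For every constant $t_0$ we then have $I_1\geq\psi(t_0)\geq a(1-e^{-t_0})-o(\log n)$. Since $a\geq(1+\epsilon/2)\log n$, a large $t_0$ proves the claim. For the second claim, the second term of $H(t)$ is at most $-bt$, so $I_1\leq-N\log(1-p_w)=(1+o(1))a$.
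\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
The concave functions $\Psi(s\sqrt{\log n},t)/\log n$ converge locally uniformly to
\[
    \sqrt{2\nu}\,s-s^2/2+\alpha(1-e^{-t})-\beta(e^t-1).
\]
This limit is strictly concave and tends to $-\infty$ at infinity. In these coordinates the ray and the cone in \eqref{eqn:exponents} do not depend on $n$, so the three maxima converge to those of the limit. Its maximizer is $(\sqrt{2\nu},\frac12\log\frac\alpha\beta)$, which lies in the cone $0\leq\beta t\leq\sqrt{2\nu}\,s$ exactly when $\nu\geq\nu_0$. The formulas follow by substitution, and the comparisons follow as in \eqref{eqn:dichotomy}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abh} E. Abbe, A. S. Bandeira, and G. Hall, \emph{Exact recovery in the stochastic block model}, IEEE Trans. Inform. Theory, 62 (2016).

\bibitem{afw} E. Abbe, J. Fan, and K. Wang, \emph{An $\ell_p$ theory of PCA and spectral clustering}, Ann. Statist., 50 (2022). arXiv:2006.14062.

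\bibitem{alonkahale} N. Alon and N. Kahale, \emph{A spectral technique for coloring random 3-colorable graphs}, SIAM J. Comput., 26 (1997).

\bibitem{braun} G. Braun, H. Tyagi, and C. Biernacki, \emph{An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees}, in ICML, 2022. arXiv:2112.10467.

\bibitem{chilange} E. C. Chi and K. Lange, \emph{Splitting methods for convex clustering}, J. Comput. Graph. Statist., 24 (2015).

\bibitem{chiquet} J. Chiquet, P. Gutierrez, and G. Rigaill, \emph{Fast tree inference with weighted fusion penalties}, J. Comput. Graph. Statist., 26 (2017).

\bibitem{dreveton} M. Dreveton, F. S. Fernandes, and D. R. Figueiredo, \emph{Exact recovery and Bregman hard clustering of node-attributed stochastic block model}, in NeurIPS, 2023. arXiv:2310.19854.

\bibitem{dunlap} A. Dunlap and J.-C. Mourrat, \emph{Sum-of-norms clustering does not separate nearby balls}, J. Mach. Learn. Res., 25 (2024). arXiv:2104.13753.

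\bibitem{hwx} B. Hajek, Y. Wu, and J. Xu, \emph{Achieving exact cluster recovery threshold via semidefinite programming}, IEEE Trans. Inform. Theory, 62 (2016).

\bibitem{hocking} T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, \emph{Clusterpath: an algorithm for clustering using convex fusion penalties}, in ICML, 2011.

\bibitem{hutter} J.-C. H\"utter and P. Rigollet, \emph{Optimal rates for total variation denoising}, in COLT, 2016.

\bibitem{jiang} T. Jiang, S. Vavasis, and C. W. Zhai, \emph{Recovery of a mixture of Gaussians by sum-of-norms clustering}, J. Mach. Learn. Res., 21 (2020). arXiv:1902.07137.

\bibitem{jung} A. Jung, \emph{Clustering in partially labeled stochastic block models via total variation minimization}, in Asilomar Conference on Signals, Systems, and Computers, 2020.

\bibitem{jungtran} A. Jung, N. Tran Quang, and A. Mara, \emph{When is network Lasso accurate?}, arXiv:1704.02107, 2017.

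\bibitem{mns} E. Mossel, J. Neeman, and A. Sly, \emph{Consistency thresholds for the planted bisection model}, Electron. J. Probab., 21 (2016), no. 21.

\bibitem{padilla} O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani, \emph{The DFS fused lasso: linear-time denoising over general graphs}, J. Mach. Learn. Res., 18 (2018). arXiv:1608.03384.

\bibitem{panahi} A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya, \emph{Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery}, in ICML, 2017.

\bibitem{rosenxu} S. Rosen and J. Xu, \emph{Affinity graph connectivity in convex clustering}, arXiv:2605.24673, 2026.

\bibitem{sun} D. Sun, K.-C. Toh, and Y. Yuan, \emph{Convex clustering: model, theoretical guarantee and efficient algorithm}, J. Mach. Learn. Res., 22 (2021).

\bibitem{tanwitten} K. M. Tan and D. Witten, \emph{Statistical properties of convex clustering}, Electron. J. Stat., 9 (2015).

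\bibitem{yun} S.-Y. Yun and A. Prouti\`ere, \emph{Community detection via random and adaptive sampling}, in COLT, 2014.

\end{thebibliography}

\end{document}
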